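# How far is the Monte Carlo replica method from Bayesian inference? Two-sided bounds for arbitrary theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo replica method reproduces a Bayesian posterior for linear theories. Its distribution for non-linear theories was calculated by Costantini, Madigan, Mantani and Moore, who left the size of the disagreement to numerical study. We determine that size, up to a logarithmic factor, with no assumption of smoothness, identifiability or small noise. It is governed by the part $\Delta^2$ of the variance of the fit residuals that is explained by the fitted parameters. Averaged over the data and minimised over all priors, the variance of the log-ratio of the two distributions lies between $\Delta^2/[24\log^2(e+2N_{\rm dat}/\Delta^2)]$ and $\Delta^2$. We also construct a prior whose mean Kullback–Leibler discrepancy is at most $\Delta^2/2$, and prove a Hellinger lower bound valid for every prior. Finally, we bound $\Delta$ from below using an ordinary replica ensemble, and relate it to the curvature of a smooth theory.

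## 1 Introduction

An interval estimate is useful only if one knows what probability statement it makes. In global fits of parton distribution functions (PDFs) and of Standard Model Effective Field Theory (SMEFT) coefficients, intervals are often obtained by the *Monte Carlo replica method* [3]. Gaussian noise is added to the data, the theory is refitted, and the resulting ensemble of best fits is read as a Bayesian posterior. For linear theories this reading is exact [4].

The non-linear case was analysed by Costantini, Madigan, Mantani and Moore [1]. For a smooth theory, under a regularity assumption on the rank of the Jacobian, they wrote the replica distribution as the likelihood times an integral factor. The factor is constant for a linear theory, but in general it varies and may contain delta functions. They found it too complicated to control analytically, and compared the two methods numerically.

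The closest subsequent work is by Costantini [2]. Linearising the fit about a non-degenerate minimum, he showed that the difference between the replica and Laplace covariances is set by the residual-weighted Hessian of the theory. This is a leading-order statement for a flat prior, without an error bound.

Related questions have been studied in other fields. Densities of non-linear estimators were derived in Refs. [5, 6]. Refitted samples can be corrected by importance weights or Metropolis steps [7, 8, 9]. Regularised linear fits can be assigned implicit priors, which generally depend on the data [10]. A Gaussian projected onto a smooth manifold is compared with its linearisation in Ref. [11]. To our knowledge, no earlier result bounds the distance between uncorrected replicas and Bayesian inference from both sides for a general theory.

This work gives such bounds. Let $V(\pi)$ be the variance of the log-weights needed to turn the replicas into a sample from the posterior with prior $\pi$, averaged over the data. Let $\Delta^2$ be the averaged variance of the mean residual given the fitted parameters. We prove that

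$$
\frac{\Delta^2}{24\log^2(e+2N_{\rm eff}/\Delta^2)}\;\le\;\inf_\pi V(\pi)\;\le\;\Delta^2 ,
$$

where $N_{\rm eff}\le N_{\rm dat}$ is an effective number of parameters. The result allows delta functions, competing minima, flat directions, constraints and penalty terms. It rests on a structural fact: the replica density at a fixed parameter value is always a log-concave function of the data.

Sect. 2 derives these results and gives toy examples. Sect. 3 explains how to bound $\Delta$ in a fit and evaluates it for curved theories. We conclude in Sect. 4. Two technical steps are proved in the appendices.

## 2 The mathematics of replicas for an arbitrary theory

The message of this section is that replicas are Bayesian to the extent that their mean residual does not depend on where the fit lands. Sect. 2.1 fixes the terms of the comparison. Sect. 2.2 calculates the Monte Carlo posterior, Sect. 2.3 bounds its distance from Bayesian posteriors, and Sect. 2.4 gives examples. The main result is Theorem 2.

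### 2.1 Comparing Bayesian and Monte Carlo inference

Write $n=N_{\rm dat}$, and choose coordinates in which the experimental covariance is the identity. A *theory* is any Borel map $t:\mathbb R^{N_{\rm param}}\to\mathbb R^n$, and $\chi^2_d(c)=|d-t(c)|^2$. The norm $\|\cdot\|$ of a matrix or tensor is the Hilbert–Schmidt norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

**Bayesian method.** A *prior* is a $\sigma$-finite measure $\pi$ on parameter space such that $\mathcal Z(d)=\int e^{-\chi^2_d/2}\,d\pi$ is positive and finite for almost every $d$. It may be improper or singular. Its posterior is $\nu_d=e^{-\chi^2_d/2}\pi/\mathcal Z(d)$.

**Replica method.** Given data $d$, draw pseudodata $Y=d+Z$ with $Z\sim\mathcal N(0,I)$, and take

$$
C\in\operatorname*{arg\,min}_c\;\big[\chi^2_Y(c)+R(c)\big].
$$

Here $R$ is a fixed Borel penalty with values in $[0,\infty]$, not identically infinite. Ref. [1] has $R=0$.

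For the method to be defined, we assume that the minimum is attained for almost every $Y$. We shall see that the prediction $t(C)$ is then almost surely unique. Ties between parameter values are broken by a measurable rule, possibly random, that depends on $Y$ only through this prediction. The law $\mu_d$ of $C$ is the *Monte Carlo posterior*.

**Measures of disagreement.** For a single data vector, any distribution is the posterior of some prior. A meaningful comparison must therefore fix the prior before the data are drawn. We take an arbitrary reference point $d_*$, such as the true prediction in a closure test, and draw $D\sim\mathcal N(d_*,I)$ independently of $Z$. We translate coordinates so that $d_*=0$. Define

$$
V(\pi)=\mathbb E\operatorname{Var}_{\mu_D}\!\Big(\log\frac{d\mu_D}{d\nu_D}\Big),\qquad
\mathrm{KL}(\pi)=\mathbb E\int\log\frac{d\mu_D}{d\nu_D}\,d\mu_D,\qquad
H(\pi)=\mathbb E\int\big(\sqrt{d\mu_D}-\sqrt{d\nu_D}\big)^2 .
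$$

The first two are infinite if absolute continuity fails, and $H\le\mathrm{KL}$. The quantity $V$ is the log-variance divergence [12]. It measures how much the integral factor of Ref. [1] varies across the replicas once a fixed prior is divided out.

**Residuals.** The residual of a replica is $\xi=Y-t(C)$. Comparison with one fixed parameter value gives $|\xi|\le|Y|+\text{const}$, so all its moments are finite. Put

$$
r(d,c)=\mathbb E[\xi\mid D=d,\,C=c],\qquad \bar t(d)=\mathbb E[t(C)\mid D=d],\qquad g(d,c)=r(d,c)-\big(d-\bar t(d)\big).
$$

Thus $g$ is $r$ centred over the replica ensemble. Let $C'$ be a second replica of the same data, generated with independent noise, and put $G=r(D,C)-r(D,C')$. Our bounds involve

$$
\Delta^2=\mathbb E|g(D,C)|^2=\tfrac12\mathbb E|G|^2,\qquad
\tilde\Delta^2=\tfrac12\mathbb E\min\{1,|G|^2\},\qquad
N_{\rm eff}=\mathbb E\big|\mathbb E[Z\mid D,C]\big|^2 .
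$$

The last is the amount of pseudodata noise absorbed by the fit. It is at most $N_{\rm dat}$, and equals the rank for an unpenalised linear theory.

### 2.2 The Monte Carlo posterior as a function of the data

**An exact formula.** Let $\rho_c$ be the conditional law of $Y$ given $C=c$ when the data are $d=0$. Define

$$
K_c(d)=\log\int e^{\langle d,\,y-t(c)\rangle}\rho_c(dy),\qquad \pi_0(dc)=e^{|t(c)|^2/2}\mu_0(dc).
$$

For almost every $c$ we have $\int e^{|y|^2/4}\rho_c(dy)<\infty$, so $K_c$ is finite and smooth on $\mathbb R^n$. Moving the data from $0$ to $d$ multiplies the joint law of $(Y,C)$ by $e^{\langle d,y\rangle-|d|^2/2}$. Integrating out $y$ gives

$$
\mu_d(dc)=e^{-\chi^2_d(c)/2}\;e^{K_c(d)}\;\pi_0(dc). \tag{2.1}
$$

The conditional law $\rho_{c,d}$ of $Y$ given $C=c$ and $D=d$ is proportional to $e^{\langle d,y\rangle}\rho_c(dy)$. Hence $\nabla K_c(d)=r(d,c)$, and $\nabla^2K_c(d)$ is the covariance of $\rho_{c,d}$. So far we have only changed measure. We now use the fact that $C$ is a global minimiser.

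**Convexity.** The function

$$
\phi(y)=\sup_c\Big[\langle y,t(c)\rangle-\tfrac12|t(c)|^2-\tfrac12R(c)\Big]\le\tfrac12|y|^2
$$

is finite and convex, whatever the theory. A best fit attains the supremum, so its prediction is a subgradient of $\phi$. Therefore $t(C)=\nabla\phi(Y)$ almost surely.

App. A proves that a Gaussian conditioned on the gradient of a convex function retains its Poincaré inequality. By the tie-breaking convention, conditioning $Y$ on $C$ is the same as conditioning it on $t(C)$. Thus

$$
\operatorname{Var}_{\rho_{c,d}}(f)\le\int|\nabla f|^2\,d\rho_{c,d}\qquad\text{for all polynomials } f. \tag{2.2}
$$

For almost every $c$ this holds for all rational $d$, and then for all $d$ by continuity of moments. Linear $f$ gives $0\preceq\nabla^2K_c\preceq I$.

**Higher derivatives.** We iterate Eq. (2.2) on Appell polynomials. Their identities are classical [13], and related uses of iterated Poincaré inequalities and Appell tensors appear in Refs. [14, 15]. In this calculation, expectations refer to $\rho_{c,d}$. For a symmetric tensor $T$ of order $k$, set

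$$
f_T(y)=\Big\langle T,\ \nabla_v^k\,\frac{e^{\langle v,y\rangle}}{\mathbb E\,e^{\langle v,Y\rangle}}\Big|_{v=0}\Big\rangle .
$$

For $k\ge1$, differentiation gives

$$
\mathbb Ef_T=0,\qquad \partial_if_T=k\,f_{T_i},\qquad \mathbb E[Y_if_T]=\langle T,\nabla^k\partial_iK_c(d)\rangle,
$$

where $T_i$ is $T$ with one index fixed to $i$. Induction using Eq. (2.2) yields $\mathbb Ef_T^2\le\mathbb E|\nabla f_T|^2\le k!^2\|T\|^2$.

By Eq. (2.2), the bilinear form $\mathcal Q(f_1,f_2)=\mathbb E\langle\nabla f_1,\nabla f_2\rangle-\operatorname{Cov}(f_1,f_2)$ is positive semidefinite on polynomials. Write $\tilde K_c(d)=K_c(d)-\frac12|d|^2$. Since $\mathbb E\,\partial_if_T$ equals $T_i$ for $k=1$ and vanishes for $k\ge2$,

$$
\mathcal Q(y_i,f_T)=-\langle T,\nabla^k\partial_i\tilde K_c\rangle,\qquad \mathcal Q(y_i,y_i)=1-\partial_i^2K_c,\qquad \mathcal Q(f_T,f_T)\le k!^2\|T\|^2 .
$$

Cauchy–Schwarz with $T=\nabla^k\partial_i\tilde K_c$ gives $\|\nabla^k\partial_i\tilde K_c\|^2\le k!^2(1-\partial_i^2K_c)$, which we sum over $i$.

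**Summary.** We have proved the following. The last identity is the law of total variance for $Z$.

> **Theorem 1.** The Monte Carlo posterior is given by Eq. (2.1). For $\pi_0$-almost every $c$, every $d$ and every $k\ge1$,
> $$
> \nabla K_c(d)=r(d,c),\qquad 0\preceq\nabla^2K_c(d)\preceq I,\qquad \|\nabla^{k+1}\tilde K_c(d)\|^2\le k!^2\,\theta_c(d),
> $$
> where $\theta_c=\operatorname{tr}(I-\nabla^2K_c)$. In particular, the density of $\mu_d$ at $c$ is log-concave in $d$. Moreover, $\mathbb E\,\theta_C(D)=N_{\rm eff}$.

### 2.3 The distance to the nearest Bayesian posterior

Call a probability density $q=e^{-W}$ *strongly log-concave* if $\nabla^2W\succeq I$. By the Bakry–Émery theorem [16], it satisfies the Poincaré and logarithmic Sobolev inequalities

$$
\operatorname{Var}_q(f)\le\int|\nabla f|^2q,\qquad \int p\log\frac pq\le\frac12\int\Big|\nabla\log\frac pq\Big|^2p,
$$

for smooth functions $f$ and smooth positive probability densities $p$.

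**Upper bounds.** The smoothed potential $F(d)=\mathbb E\,\phi(d+Z)$ is convex, and $\nabla F=\bar t$. Hence

$$
h(d,c)=K_c(d)-\tfrac12|d|^2+F(d)\qquad\text{satisfies}\qquad\nabla_dh=g .
$$

Let $p_c$ be the conditional density of $D$ given $C=c$, and let $q_c$ be the probability density proportional to $p_ce^{-h}$. By Eq. (2.1),

$$
p_c(d)\propto e^{-|d|^2+\langle d,t(c)\rangle+K_c(d)},\qquad q_c(d)\propto e^{-|d|^2/2+\langle d,t(c)\rangle-F(d)} .
$$

Both are strongly log-concave, the first by Theorem 1 and the second by convexity of $F$. Define

$$
\lambda_0(c)=-\log\mathbb E[e^{-h}\mid C=c],\qquad \lambda_1(c)=\mathbb E[h\mid C=c].
$$

Then $\log(p_c/q_c)=h-\lambda_0$. The Poincaré inequality for $p_c$ and the logarithmic Sobolev inequality for $q_c$ give

$$
\mathbb E(h-\lambda_1)^2\le\Delta^2,\qquad 0\le\lambda_1(c)-\lambda_0(c)\le\tfrac12\mathbb E\big[|g|^2\mid C=c\big]. \tag{2.3}
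$$

Take $\pi_*=e^{\lambda_0}\pi_0$. By Eq. (2.1), its posterior is $e^{\lambda_0-h}\mu_d/z(d)$, where $z(d)=\mathbb E[e^{\lambda_0-h}\mid D=d]$. We have $\mathbb E\,z(D)=1$, so $z$ is finite almost everywhere and $\pi_*$ is a prior. By Jensen's inequality and Eq. (2.3),

$$
\mathrm{KL}(\pi_*)=\mathbb E[h-\lambda_0]+\mathbb E\log z(D)\le\mathbb E[\lambda_1-\lambda_0]\le\tfrac12\Delta^2 .
$$

For $V$, take $\lambda^{(j)}=\min\{\lambda_1,\lambda_0+j\}$. The measure $e^{\lambda^{(j)}}\pi_0$ is a prior, since it is bounded by $e^j\pi_*$. Its log-ratio differs from $h-\lambda^{(j)}$ by a function of $d$ alone, so its value of $V$ is at most $\mathbb E(h-\lambda^{(j)})^2$. Since $g$ has a finite fourth moment, Eq. (2.3) shows that $\lambda_1-\lambda^{(j)}\to0$ in $L^2$. Therefore $\inf_\pi V(\pi)\le\Delta^2$.

**Two replicas.** For a lower bound we must handle an arbitrary prior, whose evidence $\mathcal Z(d)$ we cannot control. Comparing two replicas removes it.

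Suppose that $V(\pi)<\infty$. Then $\pi_0\ll\pi$, and we write $d\pi_0/d\pi=e^{-\lambda}$, with $\lambda$ finite $\pi_0$-almost everywhere. The log-ratio of the two posteriors is

$$
u(d,c)=K_c(d)-\lambda(c)+\log\mathcal Z(d). \tag{2.4}
$$

For a pair $(c,c')$, consider the function of the data

$$
f(d)=u(d,c)-u(d,c')=K_c(d)-K_{c'}(d)-\lambda(c)+\lambda(c'). \tag{2.5}
$$

Put $a_k=\mathbb E\|\nabla^kf(D)\|^2$, evaluated at the pair $(C,C')$. By the definitions and Theorem 1,

$$
a_0=2V(\pi),\qquad a_1=2\Delta^2,\qquad a_{k+1}\le M\,k!^2\quad(k\ge1),\qquad M=4N_{\rm eff}. \tag{2.6}
$$

**A reverse Poincaré inequality.** We now bound $a_1$ in terms of $a_0$. Trading a derivative for logarithms through a recursion on higher derivatives is an idea used by Jiang and Zhang for one-dimensional Gaussian mixtures [17]. Here Theorem 1 makes the recursion independent of the dimension.

Given $(C,C')=(c,c')$, Eq. (2.1) shows that $D$ has a density $e^{-W}$ with

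$$
\nabla^2W=3I-\nabla^2K_c-\nabla^2K_{c'},\qquad\text{so that}\qquad I\preceq\nabla^2W\preceq3I. \tag{2.7}
$$

Let $\mathcal L=\sum_i(\partial_i^2-\partial_iW\,\partial_i)$, and let $\psi$ be $f$ or any of its partial derivatives. Under this density, integration by parts gives

$$
\mathbb E|\nabla\psi|^2=-\mathbb E[\psi\,\mathcal L\psi],\qquad
\mathbb E(\mathcal L\psi)^2=\mathbb E\|\nabla^2\psi\|^2+\mathbb E\langle\nabla\psi,\nabla^2W\,\nabla\psi\rangle .
$$

There are no boundary terms, because the density has Gaussian decay and each derivative of $f$ or $W$ of order at least two is bounded. Sum over the partial derivatives of order $j-1$, average over $(C,C')$, and apply Cauchy–Schwarz. This gives

$$
a_j^2\le a_{j-1}\,(a_{j+1}+3a_j)\qquad(j\ge1). \tag{2.8}
$$

Suppose that $a_1>0$, so that $a_0>0$ too. By Eq. (2.8), the ratio $a_{j+1}/a_j$ falls by at most $3$ at each step, for as long as it stays positive. Let $\ell=\log(e+M/a_1)$ and $k=\lceil\ell\rceil\le2\ell$. If $a_1/a_0>6k^2$, the next $k$ ratios all exceed $3k^2$, and so

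$$
a_{k+1}>a_1(3k^2)^k\ge a_1e^k\,k!^2>M\,k!^2 .
$$

This contradicts Eq. (2.6). Hence

$$
a_1\le24\,a_0\log^2(e+M/a_1). \tag{2.9}
$$

Substituting Eq. (2.6) gives the lower bound on $V$. App. B combines Eq. (2.9) with a tail estimate to bound $H$.

**Summary.**

> **Theorem 2.** For every theory, penalty and reference point as in Sect. 2.1,
> $$
> \frac{\Delta^2}{24\log^2(e+2N_{\rm eff}/\Delta^2)}\;\le\;\inf_\pi V(\pi)\;\le\;\Delta^2 . \tag{2.10}
> $$
> Moreover, for an absolute constant $\kappa$,
> $$
> \frac{\tilde\Delta^2}{\kappa\log^4\!\big(e+(1+4N_{\rm eff})/\tilde\Delta^2\big)}\;\le\;\inf_\pi H(\pi)\;\le\;\mathrm{KL}(\pi_*)\;\le\;\frac{\Delta^2}{2}. \tag{2.11}
> $$
> The left-hand sides are read as zero when $\Delta=0$.

- By Pinsker's inequality, the mean total variation distance between the replicas and the posterior of $\pi_*$ is at most $\Delta/2$. The prior $\pi_*$ depends on the reference point, but not on the data drawn.
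- The lower bounds hold even for priors that are tuned to the reference point and have their own delta functions.
- For a prescribed prior with $d\pi_0/d\pi=e^{-\lambda}$, Eq. (2.3) and the triangle inequality show that $V(\pi)^{1/2}$ is within $\Delta$ of $[\mathbb E\operatorname{Var}_{\mu_D}(\lambda-\lambda_1)]^{1/2}$. This separates a mismatch of priors from the disagreement that no prior removes.

### 2.4 Toy examples: flat and folded theories

From now on we take $R=0$.

**Example 1 – Flat theories.** Suppose that the closure of the range of $t$ is an affine subspace. Then $t(C)$ is the orthogonal projection of $Y$ onto it, and $r(d,c)$ is the displacement of $d$ from the subspace. Hence $\Delta=0$ and the replicas are exactly Bayesian. This includes linear theories, and also non-linear ones such as $t(c)=(c_1,\,c_2+c_1^2)$.

There are no other cases. If $\Delta=0$, then $\nabla K_c$ does not depend on $c$, and neither does $K_c$, since $K_c(0)=0$. At $d=0$, the Gaussian vector $Y=t(C)+\xi$ is then a sum of independent terms. By Cramér's decomposition theorem, $t(C)$ is Gaussian, so its support is affine. That support is the closure of the range, because $|t(C)-x|\le2|Y-x|$ for every $x$ in the range.

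**Example 2 – Quadratic theory, one datapoint.** The range of $t(c)=t_0+t_{\rm lin}c+t_{\rm quad}c^2$, with $t_{\rm quad}>0$, is a half-line. Measure the data from its endpoint, and let $\Phi$ be the standard normal distribution function. With probability $\Phi(-d)$, the replica lands on the delta function found in Ref. [1], where $r=d-\Phi'(d)/\Phi(-d)$. Elsewhere $r=0$. Thus

$$
\Delta^2=\mathbb E\bigg[\Phi(D)\,\Phi(-D)\Big(\frac{\Phi'(D)}{\Phi(-D)}-D\Big)^2\bigg]>0,\qquad D\sim\mathcal N(d_*,1).
$$

Now take $k$ independent copies, as a model of $k$ Wilson coefficients each constrained by its own observable. Both $\Delta^2$ and $N_{\rm eff}$ are multiplied by $k$, so the logarithm in Eq. (2.10) is unchanged. Hence $\inf_\pi V(\pi)$ has exact order $k$, even when correlated priors are allowed.

## 3 Applications to global fits

We now make $\Delta$ explicit in two ways. Sect. 3.1 gives lower bounds that need no Bayesian fit. Sect. 3.2 gives an upper bound and an exact small-noise limit for smooth theory surfaces.

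### 3.1 Tests on a replica ensemble

The left-hand side of Eq. (2.10) increases with $\Delta$, and $N_{\rm eff}$ may be replaced there by $N_{\rm dat}$. Any lower bound on $\Delta$ therefore gives a lower bound on $V$ for every prior.

**Regression.** Let $\psi(c)$ be a finite vector of square-integrable features of a replica, such as PDF values on a grid. Given $D$, the linear regression of $\xi$ on $\psi(C)$ coincides with that of $r(D,C)$. Its explained variance is therefore at most the variance of $r$:

$$
\Delta^2\ge\mathbb E\operatorname{tr}\!\big[\operatorname{Cov}(\xi,\psi\mid D)\operatorname{Cov}(\psi\mid D)^{+}\operatorname{Cov}(\psi,\xi\mid D)\big],
$$

where $+$ denotes the pseudoinverse. The supremum over $\psi$ equals $\Delta^2$. To see this, take indicators of refining partitions that generate the Borel sets, and apply martingale convergence.

**Tangent spaces.** Suppose that $t$ is differentiable, and let $P_c$ be the orthogonal projector onto the column space of its Jacobian at $c$. Stationarity gives $P_C\,\xi=0$, so $P_C\,g=-P_C(D-\bar t(D))$. Hence

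$$
\Delta^2\ge\mathbb E\big|P_C\big(D-\bar t(D)\big)\big|^2 .
$$

This needs only the central prediction and the Jacobian of each replica.

### 3.2 Curved theory surfaces

Suppose that the range of $t$ is a smooth $p$-dimensional submanifold $S$, closed in $\mathbb R^n$ and without boundary, with $1\le p<n$ and $d_*=0\in S$. Suppose also that its *reach* is at least $\tau$: every point at distance less than $\tau$ from $S$ has a unique nearest point on $S$.

Let $P_x$ and $Q_x$ be the tangent and normal projectors at $x$. Let $B_x$ be the second fundamental form, and define $A_x$ by $\langle A_x(\xi)v,v'\rangle=\langle\xi,B_x(v,v')\rangle$. We use the following facts [18, 19]. If $\xi$ is normal at $x$ and $|\xi|<\tau$, then $x$ is the unique nearest point to $x+\xi$. Further, for $x,x'\in S$,

$$
\|A_x(\xi)\|_{\rm op}\le\frac{|\xi|}\tau,\qquad |Q_x(x'-x)|\le\frac{|x'-x|^2}{2\tau},\qquad \|P_x-P_{x'}\|_{\rm op}\le\frac{|x-x'|}{\tau}. \tag{3.1}
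$$

Write $X=t(C)$, and use $\lesssim$ for inequalities up to absolute constants.

**The mean residual.** The map $(x,\xi)\mapsto x+\xi$ on the normal bundle has Jacobian $|\det(I-A_x(\xi))|$. This is the change of coordinates used in Ref. [1]. Given $X=x$ and $D=d$, the residual therefore has density proportional to

$$
e^{-|\xi-Q_x(d-x)|^2/2}\,\big|\det(I-A_x(\xi))\big|
$$

on the set of normal vectors for which $x$ is the best fit. This set contains the open ball of radius $\tau$.

Let $\zeta(\xi)$ equal $1$ for $|\xi|\le\tau/4$, vanish for $|\xi|\ge\tau/2$, and be linear in $|\xi|$ in between. Since $\xi-Q_X(D-X)=Q_XZ$, integration by parts in the normal space gives

$$
\beta:=\mathbb E[Q_XZ\mid D,X]=\mathbb E[w\mid D,X],\qquad w=\zeta\,\nabla_\xi\log\det(I-A_X(\xi))+\nabla\zeta+(1-\zeta)Q_XZ .
$$

The mean residual is then given by

$$
r-Q_0D=(P_0-P_X)D-Q_XX+\beta. \tag{3.2}
$$

**A finite-curvature bound.** Assume that $\tau\ge10\sqrt n$. Since $Y\sim\mathcal N(0,2I)$, the event $\mathcal E=\{|Y|\ge\tau/4\}$ has probability at most $2^{n/2}e^{-\tau^2/128}\le e^{-\tau^2/250}$. By Cauchy–Schwarz, $\mathbb E[(1+|Y|^4+|Z|^2)1_{\mathcal E}]\lesssim\tau^{-2}$.

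By Eq. (3.1), the first term of $w$ has norm at most $2p/\tau$. The other two vanish outside $\mathcal E$, because $|\xi|\le|Y|$. Thus $\|\beta\|_2\lesssim p/\tau$.

Next, $|Y-X|\le|Y|$ implies

$$
|X|^2\le2\langle X,Y\rangle\le2|X||P_0Y|+|X|^2|Y|/\tau .
$$

Hence $|X|\le3|P_0Y|$ outside $\mathcal E$, and $|X|\le2|Y|$ always. It follows that $\mathbb E|X|^4\lesssim p^2$ and $\|Q_XX\|_2\lesssim p/\tau$.

For the remaining term of Eq. (3.2), symmetry gives $\mathbb E[D\mid X]=\mathbb E[Z\mid X]=\frac12\mathbb E[Y\mid X]$. Taking tangent and normal parts,

$$
\mathbb E[D\mid X]=\tfrac12P_XX+\mathbb E[\beta\mid X].
$$

Also $\operatorname{Cov}(D\mid X)\preceq I$, because $p_c$ is strongly log-concave. The matrix $P_0-P_X$ has rank at most $2p$ and operator norm at most $\min\{1,|X|/\tau\}$. Therefore

$$
\mathbb E|(P_0-P_X)D|^2\lesssim\frac{p\,\mathbb E|X|^2+\mathbb E|X|^4}{\tau^2}+\|\beta\|_2^2\lesssim\frac{p^2}{\tau^2}.
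$$

Since $Q_0D$ is a function of $D$, we conclude that $\Delta\le\|r-Q_0D\|_2\lesssim p/\tau$.

**The small-noise limit.** Fix $S$, of any positive reach, and multiply the experimental errors by $\sigma\to0$. This replaces $S$ by $S/\sigma$. Write $A$ and $B$ for the tensors of the original surface at the origin. For fixed $D$ and $Z$ we have $X\to v=P_0Y$, and Taylor expansion gives

$$
\frac{(P_X-P_0)D}\sigma\to B(v,P_0D)+A(Q_0D)v,\qquad -\frac{Q_XX}\sigma\to\tfrac12B(v,v),\qquad \frac w\sigma\to-\operatorname{tr}B .
$$

By Eq. (3.1), $|X|\le2|Y|$ and $1_{\mathcal E}\le4|Y|/\tau$, each ratio is dominated by a fixed polynomial in $|D|$ and $|Z|$. The limits therefore hold in $L^2$, and so does $\beta/\sigma\to-\operatorname{tr}B$. Substitute into Eq. (3.2), and subtract the conditional mean given $D$. With $z=P_0Z$, this gives

$$
g/\sigma\;\to\;\tfrac12\big(B(z,z)-\operatorname{tr}B\big)-A(Q_0D)\,z\qquad\text{in }L^2 .
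$$

The two terms are orthogonal, with mean squares $\frac12\|B\|^2$ and $\|B\|^2$. To leading order, $\sigma A(Q_0D)$ is the residual-weighted Hessian of Ref. [2], up to sign and in orthonormal coordinates.

**Summary.**

> **Theorem 3.** If $S$ has reach at least $\tau\ge10\sqrt{N_{\rm dat}}$, then $\Delta\lesssim p/\tau$, and hence $\mathrm{KL}(\pi_*)\lesssim p^2/\tau^2$. For a fixed surface of positive reach, with errors scaled by $\sigma\to0$,
> $$
> \Delta^2=\tfrac32\sigma^2\|B\|^2+o(\sigma^2),\qquad \tilde\Delta^2=\Delta^2+o(\sigma^2).
> $$

The statement about $\tilde\Delta$ follows from the convergence in $L^2$. For the circular theory of radius $t_0$ in Ref. [1], we obtain $\Delta^2\sim3\sigma^2/(2t_0^2)$.

The order $p/\tau$ cannot be improved. Consider $S=\{cc^T:c\in\mathbb R^{p+1},\ |c|=1\}$ in the space of symmetric matrices, a toy version of hadronic predictions with a normalisation constraint. Its reach is at least $1/\sqrt2$, since any matrix closer than this to $S$ has a simple top eigenvalue. At $c=e_0$, in the orthonormal tangent basis $(e_0e_i^T+e_ie_0^T)/\sqrt2$,

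$$
B_{ij}=\tfrac12(e_ie_j^T+e_je_i^T)-\delta_{ij}e_0e_0^T,\qquad \|B\|^2=\tfrac12p(p+3).
$$

With $\tau=1/(\sqrt2\,\sigma)$, Theorem 3 gives $\Delta^2\sim\frac38\,p(p+3)/\tau^2$.

## 4 Conclusions

Sect. 2 identified the data-dependent part of the factor in Ref. [1] as the moment generating function of the fit residual, and bounded all derivatives of its logarithm. This determines the log-variance distance from the replicas to the nearest Bayesian posterior, for an arbitrary theory and up to a squared logarithm. Sect. 3 showed how to bound the controlling quantity $\Delta$ from closure-test ensembles, and expressed it through curvature for smooth theories.

Three limitations remain. We do not know whether the logarithms in Theorem 2 are necessary. The two ends of Eq. (2.11) match up to logarithms only when $\tilde\Delta$ is comparable to $\Delta$, as in the small-noise limit of a curved surface; Eq. (2.10) has no such restriction. Finally, like the calculation in Ref. [1], our results concern exact global minimisation, so they do not cover fits stopped early by cross-validation.

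## Appendix A: The conditional Poincaré inequality

> **Lemma.** Let $\phi:\mathbb R^n\to\mathbb R$ be convex, let $Y\sim\gamma_0=\mathcal N(d,I)$, and suppose that $X=\nabla\phi(Y)$ is square-integrable. Then almost every conditional law of $Y$ given $X$ satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for all polynomials $f$.

We prove a conditional form of Talagrand's transport inequality, and then linearise it as Otto and Villani do in the unconditional case [22]. We use three standard results on optimal transport with quadratic cost, for measures with finite second moments.

1. The optimal coupling from an absolutely continuous measure to any target is unique. It is induced by the gradient of a convex function, and any such gradient with the correct image measure induces it (Brenier's theorem [21]).
2. Weak limits of optimal couplings with bounded costs are optimal [21, Theorem 5.20].
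3. Let $U$ have a density of finite entropy, and let $T_0,T_1$ be the optimal maps from its law to two measures of finite entropy. If $\rho_s$ is the law of $(1-s)T_0(U)+sT_1(U)$, then $\int\rho_s\log\rho_s$ is at most the linear interpolation of its endpoint values [20, Proposition 9.3.9].

**A coupling that preserves the fit.** Let $m$ be the law of $X$. Let $\gamma_1$ be a probability measure with bounded density relative to $\gamma_0$, whose image under $\nabla\phi$ is also $m$. We claim that there is a coupling $(Y_0,Y_1)$ of $\gamma_0$ and $\gamma_1$ with

$$
\nabla\phi(Y_0)=\nabla\phi(Y_1)\ \text{ a.s.},\qquad \mathbb E|Y_1-Y_0|^2\le2\,\mathrm{KL}(\gamma_1\|\gamma_0). \tag{A.1}
$$

Let $U$ have law $m*\mathcal N(0,I/k)$, and let $T_i$ be the optimal map from this law to $\gamma_i$. Add the quadratic potential $\frac12|y-d|^2$ to the entropy in result 3. For $0<s<1$ this gives

$$
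0\le\mathrm{KL}(\rho_s\|\gamma_0)\le s\,\mathrm{KL}(\gamma_1\|\gamma_0)-\tfrac12s(1-s)\,\mathbb E|T_1(U)-T_0(U)|^2 .
$$

Dividing by $s$ and letting $s\to0$ yields $\mathbb E|T_1(U)-T_0(U)|^2\le2\,\mathrm{KL}(\gamma_1\|\gamma_0)$.

As $k\to\infty$, the triples $(U,T_0(U),T_1(U))$ are tight. Let $(X,Y_0,Y_1)$ be a subsequential limit in law. The bound persists by lower semicontinuity. By result 2, each pair $(Y_i,X)$ is an optimal coupling of $\gamma_i$ and $m$. By result 1, $X=\nabla\phi(Y_i)$ for both $i$. This proves Eq. (A.1).

**Linearisation.** Let $f$ be smooth with compact support, and let $E$ be a Borel set. Put

$$
\psi(Y)=1_E(X)\big(f(Y)-\mathbb E[f(Y)\mid X]\big),\qquad \gamma_1=(1+\varepsilon\psi)\gamma_0 .
$$

The function $\psi$ is bounded and $\mathbb E[\psi\mid X]=0$, so Eq. (A.1) applies for small $\varepsilon>0$. Also $2\,\mathrm{KL}(\gamma_1\|\gamma_0)=\varepsilon^2\|\psi\|_2^2+O(\varepsilon^3)$. By Taylor's theorem and Cauchy–Schwarz,

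$$
\varepsilon\|\psi\|_2^2=\mathbb E\big[1_E(X)\big(f(Y_1)-f(Y_0)\big)\big]\le\varepsilon\,\|\psi\|_2\,\|1_E(X)\nabla f(Y_0)\|_2+o(\varepsilon).
$$

Thus $\mathbb E[1_E(X)\operatorname{Var}(f\mid X)]\le\mathbb E[1_E(X)|\nabla f|^2]$. As $E$ is arbitrary, the conditional inequality holds almost surely for this $f$.

Apply this to the countably many products of a polynomial with rational coefficients and a cutoff $\zeta(y/j)$, $j\in\mathbb N$, where $\zeta$ is smooth, compactly supported and equal to one near the origin. Almost every conditional law has all moments, so we may let $j\to\infty$ and then pass to real coefficients. $\square$

## Appendix B: The Hellinger lower bound

Let $\pi$ be any prior, and let $e^\lambda\pi_0$ be its absolutely continuous part with respect to $\pi_0$. Define $u$ by Eq. (2.4), with $u=+\infty$ where $\lambda=-\infty$. Then

$$
H(\pi)\ge\mathbb E(1-e^{-u/2})^2\ge(1-e^{-1/2})^2\,\mathbb E\min\{1,u^2\}.
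$$

Define $f$ by the last expression in Eq. (2.5), replacing infinite values of $\lambda$ by zero. In all cases,

$$
\min\{1,f^2\}\le2\min\{1,u(d,c)^2\}+2\min\{1,u(d,c')^2\}.
$$

Hence $H(\pi)\gtrsim\mathbb E\min\{1,f^2\}$.

**A fixed pair of replicas.** Condition on $(C,C')$, and let expectations, norms and the numbers $a_k$ refer to the conditional law of $D$. The proof of Eq. (2.9) applies without the average over pairs, with $M=2\,\mathbb E[\theta_C(D)+\theta_{C'}(D)]$. Put

$$
\eta=\mathbb E\min\{1,f^2\},\qquad b=\min\{1,a_1\},\qquad s^2=1+a_0+a_1 .
$$

When $b>0$, put $L=\log(e+(1+M)/b)$. Eq. (2.9) gives $a_0\ge a_1/(24L^2)$, and therefore

$$
\frac{a_0}{s^2}\ge\frac{a_1}{24L^2(1+a_1)+a_1}\ge\frac b{49L^2}.
$$

The conditional law is strongly log-concave by Eq. (2.7). Its logarithmic Sobolev inequality implies the Aida–Stroock bound [23],

$$
\|\psi\|_q^2\le\|\psi\|_2^2+(q-2)\|\nabla\psi\|_q^2\qquad(q\ge2).
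$$

By Theorem 1, $\|\nabla^2f\|_{\rm op}\le1$, so $|\nabla f|$ is 1-Lipschitz. Applying the bound to $|\nabla f|$ and then to $f$ gives

$$
\|f\|_q^2\le a_0+(q-2)(a_1+q-2)\le q^2s^2 .
$$

Split $\mathbb Ef^2$ at $|f|=T$, where $T=eqs$. This gives $a_0\le T^2\eta+T^{2-q}\|f\|_q^q\le T^2(\eta+e^{-q})$, so

$$
\eta\ge\frac b{49e^2L^2q^2}-e^{-q}.
$$

Take $q=20L$. Since $L\ge1$ and $e^{-L}\le b$, we have $e^{-q}\le e^{-15}b/L^4$, which is less than half of the first term. Thus $\eta\gtrsim b/L^4$.

**Averaging over pairs.** We have $\mathbb EM=4N_{\rm eff}$, and $\mathbb Eb\ge2\tilde\Delta^2$ by Jensen's inequality. The pairs with

$$
b\le\tilde\Delta^2\,\frac{1+M}{1+4N_{\rm eff}}
$$

contribute at most $\tilde\Delta^2$ to $\mathbb Eb$. The remaining pairs contribute at least $\tilde\Delta^2$, and they satisfy $L\le\log(e+(1+4N_{\rm eff})/\tilde\Delta^2)$. Averaging $\eta\gtrsim b/L^4$ over them proves the first inequality of Eq. (2.11). $\square$
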